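# Aggregation over Random Partitions Recovers Spatial Loadings That a Single Partition Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial loadings of a multivariate spatial-temporal factor model can be estimated by dividing the sites into two sets and analyzing the covariances between them. Averaging over random partitions has been proposed as a way to stabilize this estimator. We show that it also moves the threshold of recovery. For long records at many sites, one partition gives an estimate asymptotically orthogonal to the truth when a signal-to-noise ratio $\beta$ is below 2. The average of these uninformative estimates is informative as soon as $\beta>1$. Its leading eigenvectors agree with those of an estimator that uses all pairs of sites, so aggregation is worth exactly a doubling of the record length. With $n$ sites and $1<\beta<2$, the gain is obtained from $J\gg n\log n$ partitions and is lost if $J\ll n$. The proof rests on an explicit operator-norm limit for an average of eigenprojectors taken at the edge of the noise spectrum, where the eigengap vanishes.

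## 1 Introduction

Environmental networks record several variables at many stations over long periods. Each reading mixes a field shared across stations with a nugget effect peculiar to one station. Chen, Yun, Chen and Yao (2020) describe the shared field by a few spatial loading functions and a few variable loadings. To remove the nugget effect, they divide the stations into two sets and use only the covariances between the sets. They remark that the procedure could be repeated over random partitions and averaged, and they leave this possibility aside.

In this paper we ask whether such averaging can find a loading that the individual estimates miss entirely. When the factors are weak, the leading eigenvectors from one partition belong to the noise. Their overlap with the truth has the same order as that of a random direction. All partitions reuse the same data, so one might expect their average to be just as useless.

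This expectation is wrong. Consider one loading function whose strength $\beta$, defined in Section 4, is proportional to the record length. With $p$ variables, put
$$\psi(\beta)=\frac{(\beta^2-1)_+}{\beta(\beta+1/p)}. \tag{1}$$
The squared cosine between the estimated and true loading vectors has the following limits.

| Strength | One partition | Aggregated |
|---|---|---|
| $\beta\le1$ | $0$ | $0$ |
| $1<\beta<2$ | $0$ | $\psi(\beta)>0$ |
| $\beta>2$ | $\psi(\beta/2)$ | $\psi(\beta)$ |

For $p=1$ and $\beta$ just below 2, aggregation raises the squared cosine from 0 to almost $1/2$.

### 1.1 Related works

For a univariate field, aggregation over partitions was introduced by Huang, Yao and Zhang (2016). They prove an inequality in the manner of Breiman (1996): averaging does not increase the mean squared error of the fitted signal. They regard the number of partitions as not critical and use 100. The theory of Chen et al. (2020) treats one partition and strong factors.

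Phase transitions for weak signals go back to Baik, Ben Arous and Péché (2005). Benaych-Georges and Nadakuditi (2012) treat rectangular matrices, and Mergny and Zdeborová (2025) treat the cross-covariance of two fixed groups. These results describe a single partition.

Two works on eigenvectors are closest to ours. Bloemendal, Knowles, Yau and Yin (2016) show that eigenvectors below the threshold retain a small bias towards the signal. Attal and Allez (2025) compute mean squared overlaps between the bulk singular vectors of a Gaussian matrix and those of a submatrix. For $p=1$, their formula evaluated at the edge gives the function $f$ of Theorem 4.5. However, mean overlaps do not determine the leading eigenvectors of an average computed from one data set. That requires control in all data-dependent directions at once.

Projectors from disjoint samples are averaged by Fan, Wang, Wang and Zhu (2019) and by Cen, Yan and Cho (2026). There, each additional projector brings new observations. Exact asymptotics for bagging on a fixed data set are available for ridge-type predictors (Patil, Du and Kuchibhotla, 2023), which are expressed through resolvents. Eigenvectors at the noise edge are instead noise sensitive (Chatterjee, 2014; Bordenave, Lugosi and Zhivotovskiy, 2020).

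### 1.2 Contribution

We show that below the single-partition threshold, the averaged projector is an explicit increasing function of a matrix built from all pairs of sites. The projector has norm of order $1/n$, and the error is $o_p(1/n)$. To our knowledge, no such limit was known for an average of eigenprojectors below the threshold. It gives the exact accuracy of the aggregated estimator. It also determines the number of partitions needed, up to a factor $\log n$.

The proof writes each projector as a polynomial of degree about $\log^2n$ in its own matrix, plus a remainder. The polynomial is averaged through a resolvent identity, a coordinate analogue of free compression (Nica and Speicher, 1996). Under pure noise, the remainder is exactly orthogonal to every low-degree polynomial in the data. We deduce that the remainders of two partitions are almost uncorrelated. A second-moment argument, as in Montanari, Reichman and Zeitouni (2015), carries this over to data containing a signal.

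### 1.3 Notation and Organization

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P_A$ for the projector onto the column space of $A$. For projectors of rank $d$, let $\mathcal D^2(P,\tilde P)=1-d^{-1}\operatorname{tr}(P\tilde P)$. This is the distance used by Chen et al. (2020), and it equals 1 for orthogonal spaces. Limits of random quantities are in probability.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Model

We observe $y_t(s_k)\in\mathbb R^p$ at sites $s_1,\dots,s_n$ and times $t=1,\dots,T$. Stacking the sites as rows gives
$$Y_t=\Xi_t+E_t,\qquad \Xi_t=(nT)^{-1/4}AX_tB^\top. \tag{2}$$
Here $A=[a_j(s_k)]$ is the $n\times d$ spatial loading matrix, $B$ is the $p\times r$ variable loading matrix, and $X_t$ is a $d\times r$ latent series. The rows of $\Xi_t$ are the signals $\xi_t(s_k)$, and those of $E_t$ are the nugget effects $\varepsilon_t(s_k)$. The integers $p,d,r$ are arbitrary but fixed. The factor $(nT)^{-1/4}$ places the signal at the scale where recovery begins. Our target is $P_A$.

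Let $\rho(h)$ be the autocorrelation function of the nugget effects, and put $\tau=\sum_{h\in\mathbb Z}\rho(h)^2$.

## 3 Estimation

Define the $p\times p$ matrices
$$W_{kl}=\frac1{\sqrt{npT\tau}}\sum_{t=1}^Ty_t(s_k)y_t(s_l)^\top\quad(k\ne l),\qquad W_{kk}=0.$$
Let $U$ be the $n\times np^2$ matrix whose $k$-th row lists the entries of $W_{k1},\dots,W_{kn}$. Each site thus owns one row and $p^2$ columns of $U$. The scaling does not affect eigenvectors, so $\tau$ need not be known.

### 3.1 One partition

Draw $S\subset\{1,\dots,n\}$ by tossing a fair coin for each site. Let $C_S$ be $\sqrt2$ times the submatrix of $U$ with rows owned by $S$ and columns owned by $S^c$. Up to a scalar,
$$M_S=C_SC_S^\top$$
is the matrix $\widehat M_{A_1}$ of Chen et al. (2020), and $M_{S^c}$ is their $\widehat M_{A_2}$.

Let $F_S$ project onto the $d$ leading eigenvectors of $M_S$. We set $F_S=0$ if either set has fewer than $d$ sites. Functions of $M_S$ are computed on $\mathbb R^S$ and then padded with zeros to size $n\times n$. The fitted signal of Chen et al. and their re-estimated loading matrix both lie in the range of
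$$P_S=F_S+F_{S^c}.$$

### 3.2 Aggregation over partitions

For independent partitions $S_1,\dots,S_J$, put
$$\bar P_J=\frac1J\sum_{j=1}^JP_{S_j},\qquad \bar P=\mathbb E_SP_S,$$
where $\mathbb E_S$ averages over the coins with the data held fixed. For $p=1$, $\bar P_JY_t$ is the aggregated signal of Huang et al. (2016), with coin tosses in place of exact halves and without their smoothing penalty.

The *aggregated estimator* $\widehat P_J$ projects onto the $d$ leading eigenvectors of $\bar P_J$, with ties broken arbitrarily.

### 3.3 The unsplit benchmark

The matrix $M=UU^\top$ uses every pair of distinct sites. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, with unit eigenvectors $u_1,\dots,u_n$. Put $\widehat P_{\rm all}=\sum_{j\le d}u_ju_j^\top$.

## 4 Asymptotic properties

**Assumption 4.1. Temporal dependence.** The series $X_t$ is strictly stationary and ergodic, with mean zero and finite variance. The nugget series at different sites are independent of each other and of $X_t$. Each is strictly stationary with mean zero and autocovariance $\rho(h)I_p$, where $\rho(0)=1$. For some $\nu>2$, each has a finite $\nu$-th moment and strong mixing coefficients satisfying $\sum_h\alpha(h)^{1-2/\nu}<\infty$.

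**Assumption 4.2. Factor strength.** Let $\Omega_{ij}$ be the covariance between the $i$-th and $j$-th columns of $\Xi_t$. The matrix
$$\frac T{np\tau}\sum_{i,j=1}^p\Omega_{ij}\Omega_{ij}^\top \tag{3}$$
has $d$ nonzero eigenvalues, which converge to $\beta_1\ge\dots\ge\beta_d>0$. The diagonal entries of $P_A$ are $O(n^{-1}\log^2n)$, uniformly.

**Assumption 4.3. Long records.** One of the following holds.

(a) First $T\to\infty$ and then $n\to\infty$. Thus $\chi\to0$ means $\lim_n\limsup_T\mathbb P(|\chi|>\epsilon)=0$ for every $\epsilon>0$.

(b) The pairs $(X_t,E_t)$ are Gaussian and independent over time, $n\to\infty$, and $T/n^3\to\infty$.

The condition on $P_A$ holds for bounded loading functions with a nonsingular limiting Gram matrix. Under (a), unknown nugget variances $\sigma^2(s)$ are also allowed, provided each series is first divided by its root mean square. By Slutsky's lemma, this only replaces $a_j(s)$ by $a_j(s)/\sigma(s)$.

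We first record the two benchmarks, which follow from standard arguments for spiked matrices. Let $A_S$ be $A$ with the rows outside $S$ set to zero.

**Proposition 4.4.** *Under Assumptions 4.1–4.3,*
$$\mathcal D^2(F_S,P_{A_S})\to1-\frac1d\sum_{j}\psi(\beta_j/2),\qquad \mathcal D^2(\widehat P_{\rm all},P_A)\to1-\frac1d\sum_j\psi(\beta_j).$$
*Moreover, $\operatorname{tr}(P_SP_A)\to\sum_j\psi(\beta_j/2)$.*

For a given signal covariance, (3) is proportional to $T$. A partition therefore costs half the record. If $\beta_1<2$, every direction in the range of $P_S$ is asymptotically orthogonal to the loading space, so re-estimation within that range cannot help.

The main theorem describes the average over partitions.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold, and put $b=p+1/p$.*

*(i) If $\beta_1<2$, then*
$$\Big\|\frac n{2d}\bar P-f(M)\Big\|\to0,\qquad f(x)=\frac{3(p+1)(2p+1)}{2p^2\,(b+\frac52-x)^2}-\frac1{p\,(b+\frac52-x)}.$$

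*(ii) If $\beta_d>2$, then*
$$\Big\|\bar P-\sum_{j=1}^d\frac{\psi(\beta_j/2)}{\psi(\beta_j)}u_ju_j^\top\Big\|\to0.$$

In case (i), $\|\bar P\|$ has order $1/n$. Hence $\operatorname{tr}(P_SP_A)=O_p(1/n)$, as for a subspace drawn at random, and multiplication by $\bar P$ shrinks the data almost to zero. The information survives in the ordering of the eigenvectors. Indeed, $f$ is strictly increasing on $[b-3,b+5/2)$, an interval that contains the spectrum of $M$ with probability tending to one.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 hold, and let $J$ depend on $n$.*

*(i) Suppose that $\beta_1<2$ and $J/(n\log n)\to\infty$, or that $\beta_d>2$ and $J\to\infty$. Then*
$$\mathcal D^2(\widehat P_J,P_A)\to1-\frac1d\sum_{j=1}^d\psi(\beta_j).$$
*If in addition $\beta_d>1$, then $\|\widehat P_J-\widehat P_{\rm all}\|\to0$.*

*(ii) If $\beta_1<2$ and $J/n\to0$, then $\mathcal D(\widehat P_J,P_A)\to1$.*

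Aggregation thus recovers the whole loss caused by splitting. For weak factors, however, no fixed number of partitions is enough. In practice the theorem recommends one eigenanalysis of $M$, which gives the limit of the aggregation directly.

When $p=d=1$, the limiting model for $(W_{kl})$ is the spiked Wigner model, and $\psi(\beta)=(1-1/\beta)_+$. If the loadings are independent centered Gaussian variables, no estimator based on $(W_{kl})$ has a larger limiting overlap (Lelarge and Miolane, 2019). In that case the aggregated estimator is optimal even when each of its ingredients is uninformative.

## 5 Summary

Averaging over random partitions lowers the recovery threshold of the split estimator from 2 to 1 and restores the accuracy of the unsplit estimator. Between the two thresholds, the number of partitions must grow at least in proportion to the number of sites.

The results concern long records and a fixed number of variables. They do not cover $T$ comparable to $n$, where the sample covariances are not close to independent Gaussian variables. Theorems 4.5 and 4.6 also leave open the case $\beta_d\le2\le\beta_1$, in which the two scales of Theorem 4.5 meet. Finally, we do not know whether the factor $\log n$ in the number of partitions can be removed.

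## Appendix A Proofs

The letters $c,c_1$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Throughout, $K=8\lceil\log^2n\rceil$. Powers of $K$ are absorbed into bounds of the form $n^{-c}$.

### A.1 The Gaussian limit

Put $\Theta_{kl}=\sqrt{T/(np\tau)}\operatorname{Cov}[\xi_t(s_k),\xi_t(s_l)]$, which does not depend on $T$.

**Lemma A.1.** *It suffices to prove the results when $W_{kl}=\Theta_{kl}+G_{kl}$ for $k\ne l$, where $G_{lk}=G_{kl}^\top$ and all entries of the $G_{kl}$, $k<l$, are independent $N(0,1/(np))$.*

*Proof.* Under Assumption 4.3(a), fix $n$ and expand $W_{kl}$. The signal term converges to $\Theta_{kl}$ by the ergodic theorem. The cross terms have variance $O(T^{-1/2})$, since $\sum_h|\rho(h)|<\infty$.

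The products $\varepsilon_{t,i}(s_k)\varepsilon_{t,j}(s_l)$, $k<l$, form a strongly mixing vector series with finite $\nu$-th moments. Distinct products are uncorrelated at all lags, and each has long-run variance $\tau$. The central limit theorem of Ibragimov (1962) gives the stated limit.

The matrices $M$ and $F_S$ are almost surely continuous functions of this limit, so they converge jointly in law. Our conclusions about $\widehat P_J$ follow by deterministic inequalities from statements about $M$ and $\bar P_J$.

Under (b), the $np\times np$ sample covariance has the law of $\Sigma^{1/2}\mathcal W\Sigma^{1/2}$, where $T\mathcal W$ is standard Wishart. The matrix $\Sigma-I$ has bounded rank and norm $O(\sqrt{n/T})$. When $T/n^3\to\infty$, $\sqrt T(\mathcal W-I)$ is within $o(1)$ in total variation of a GOE matrix $\mathcal G$ (Bubeck et al., 2016). In an eigenbasis of $\Sigma$, passing from $\mathcal G$ to $\Sigma^{1/2}\mathcal G\Sigma^{1/2}$ multiplies $O(n)$ variances by $1+O(\sqrt{n/T})$. The Kullback–Leibler divergence is therefore $O(n^2/T)\to0$. ∎

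Arrange all the $\Theta_{kl}$, including $\Theta_{kk}$, into an $n\times np^2$ matrix $\Theta$ in the same way as $U$. Then $\Theta\Theta^\top$ equals (3). Write its singular value decomposition as $\Theta=Q\Lambda V^\top$, with $QQ^\top=P_A$ and $\Lambda^2\to\operatorname{diag}(\beta_j)$. Since $\Theta_{lk}=\Theta_{kl}^\top$, all rows and columns of $\Theta$, and all rows of $Q$ and $V$, have squared norm $O(n^{-1}\log^2n)$.

Let $Q_S$ and $V_{S^c}$ consist of the rows owned by $S$ and $S^c$, respectively. Call $S$ *regular* if $|S|/n$, $Q_S^\top Q_S$ and $V_{S^c}^\top V_{S^c}$ are within $n^{-1/3}$ of $1/2$, $I/2$ and $I/2$. By Hoeffding's inequality, $S$ is regular w.o.p.

For regular $S$, the matrix $C_S$ has size $m\times N$, with $m=n/2+O(n^{2/3})$ and $N=np^2/2+O(n^{2/3})$. Its entries are independent with variance $\sigma^2=2/(np)$, so $\sigma^2\sqrt{mN}\to1$. The nonzero squared singular values of its mean converge to $\beta_j/2$.

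Let $\mu$ be the Marchenko–Pastur law with mean $p$ and support $\mathcal I=[b-2,b+2]$. For $0<|w|<1$, define
$$\eta(w)=1+pw,\qquad\zeta(w)=\frac1w+\frac1p,\qquad z(w)=\eta\zeta=b+w+\frac1w.$$
The Marchenko–Pastur equation gives $\int(z(w)-x)^{-1}d\mu=1/\zeta(w)$. Define polynomials $q_k$ of degree $k$ by
$$g_w(x)=\frac{\zeta(w)}{z(w)-x}=\sum_{k\ge0}q_k(x)w^k.$$
Partial fractions give $\int g_wg_{\tilde w}\,d\mu=(1-w\tilde w)^{-1}$, so the $q_k$ are orthonormal for $\mu$. Also $q_k(b+2)=1+(1+1/p)k$.

The distance from $z(w)$ to $\mathcal I$ is at least $(1-|w|)^2$. Cauchy's formula on $|w|=1-1/K$ therefore gives
$$|q_k(x)|+|q_k'(x)|\le c_1K^4\quad\text{for }k\le K\text{ and }\operatorname{dist}(x,\mathcal I)\le K^{-2}/2. \tag{4}$$

For any matrix $C$, with $\mathcal R=(z-CC^\top)^{-1}$,
$$\begin{pmatrix}\eta I&-C\\-C^\top&\zeta I\end{pmatrix}^{-1}=\begin{pmatrix}g_w(CC^\top)&\mathcal RC\\C^\top\mathcal R&\zeta^{-1}(I+C^\top\mathcal RC)\end{pmatrix}. \tag{5}$$
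For $1/4\le|w|\le1-1/K$, this inverse has norm at most $c_1K(1+\|\mathcal R\|)$. If $C$ is $m\times N$, its diagonal blocks have traces $\zeta\operatorname{tr}\mathcal R$ and $\zeta^{-1}(N-m+z\operatorname{tr}\mathcal R)$. These equal $m$ and $Nw$ when $N=mp^2$ and $\operatorname{tr}\mathcal R=m/\zeta$.

### A.2 Spectra of the split and unsplit matrices

**Lemma A.2.** *Let $Z$ be $m'\times N'$ with independent $N(0,\sigma^2)$ entries. Let $\Theta_0$ have rank at most $d$ and satisfy $\|\Theta_0\|^2\le(1-\epsilon)\sigma^2\sqrt{m'N'}$. For large $m',N'$ and every function $\phi\ge0$ of the singular values,*
$$\mathbb E\phi(\Theta_0+Z)\le c_1\{\mathbb E\phi(Z)^2\}^{1/2},$$
*where $c_1$ depends only on $d$ and $\epsilon$.*

*Proof.* We may replace $\Theta_0$ by $O\Theta_0\tilde O^\top$, with independent Haar orthogonal matrices $O,\tilde O$. Let $\theta_i$ be the singular values of $\Theta_0$. The likelihood ratio of this mixture with respect to $Z$ has second moment
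$$\mathbb E\exp\Big(\sigma^{-2}\sum_{i,j\le d}\theta_i\theta_jO_{ij}\tilde O_{ij}\Big).$$
The $d\times d$ corner of $O$ has density proportional to $\det(I-X^\top X)^{(m'-2d-1)/2}$ on $\|X\|<1$ (Eaton, 1989). Its normalizing factor is $O(m'^{\,d^2/2})$, and $\det(I-X^\top X)\le e^{-\|X\|_F^2}$. So the density is at most a constant times that of independent $N(0,1/(m'-2d-1))$ entries. The same holds for $\tilde O$.

For independent standard normals, $\mathbb Ee^{tg\tilde g}=(1-t^2)^{-1/2}$. Here every $t$ is at most $1-\epsilon/2$, so the second moment is bounded. Cauchy–Schwarz completes the proof. ∎

**Lemma A.3.** *Let $S$ be regular, and let $C$ be either $C_S$ or $C_S$ with one site deleted. The following hold w.o.p., uniformly in these choices.*

*(i) The spectral distribution of $CC^\top$ is within $n^{-c}$ of $\mu$ in Kolmogorov distance.*

*(ii) If $\beta_1<2$, all eigenvalues of $CC^\top$ are within $n^{-c}$ of $\mathcal I$, and the $d$ largest are within $n^{-c}$ of $b+2$.*

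*Proof.* By interlacing, removing the mean and adjusting the dimensions to the exact ratio $p^2$ changes the spectral distribution by $O(n^{-1/3})$. The expected spectral distribution is then within $O(n^{-c})$ of $\mu$ by Bai (1993). The bounded-difference inequality over the rows, applied on a grid of polynomial size, gives (i).

The singular values of a standard Gaussian matrix lie in $[|\sqrt N-\sqrt m|-t,\sqrt N+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=n^{1/6}$ and apply Lemma A.2 to the indicator of the complementary event. This gives the first claim of (ii). The second then follows from (i). ∎

Let $d_0$ be the number of $\beta_j>1$, and put $P_{\rm out}=\sum_{j\le d_0}u_ju_j^\top$. Let $P_\epsilon$ be the spectral projector of $M$ for $[b+2-\epsilon,b+2+\epsilon]$.

**Lemma A.4.** *We have $\lambda_j\to z(1/\beta_j)$ for $j\le d_0$, $\lambda_j\to b+2$ for fixed $j>d_0$, and $\lambda_n\ge b-2-o_p(1)$. Moreover,*
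$$\operatorname{tr}(P_{\rm out}P_A)\to\sum_j\psi(\beta_j),\qquad\operatorname{tr}(P_\epsilon P_A)\le\delta_\epsilon+o_p(1),$$
*where $\delta_\epsilon\to0$ as $\epsilon\to0$. The same statements hold for the unpadded matrix $M_S$, with $A_S$ and $\beta_j/2$ in place of $A$ and $\beta_j$.*

*Proof.* Add independent diagonal blocks so that $(G_{kl})$ is an $np\times np$ GOE matrix, and arrange it as an $n\times np^2$ matrix $U_0$. Then $\|U-U_0-\Theta\|\to0$, so we may work with $U_0+\Theta$.

Take symmetric and antisymmetric combinations of the $p^2$ slices of $U_0$, and multiply the latter by $\sqrt{-1}$. This unitary change of columns turns $U_0$ into $p^{-1/2}(Z_1,\dots,Z_{p^2})$. The $Z_a$ are independent $n\times n$ Gaussian matrices, real symmetric or imaginary antisymmetric, with off-diagonal variance $1/n$.

By Schultz (2005), norms and normalized traces of polynomials in the $Z_a$ converge to those of free semicircular elements $x_a$. The element $p^{-1}\sum_ax_a^2$ has law $\mu$. Thus the spectral distribution of $M_0=U_0U_0^\top$ tends to $\mu$, and its spectrum is within $o_p(1)$ of $\mathcal I$.

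Let $R_0$ be (5) for $U_0$, viewed in the new basis as an array of $n\times n$ blocks. The law of $(x_a)$ is invariant under sign changes and permutations. Hence the normalized traces of the off-diagonal blocks tend to 0, and those of the diagonal blocks tend to $1,w,\dots,w$.

The law of $(Z_a)$ is invariant under simultaneous orthogonal conjugation. So each block, tested against deterministic unit vectors, behaves asymptotically as its normalized trace times $I$. It follows that
$$\operatorname{diag}(Q,V)^\top R_0\operatorname{diag}(Q,V)\to\operatorname{diag}(I_d,wI_d), \tag{6}$$
locally uniformly in $0<|w|<1$.

We now argue as in Benaych-Georges and Nadakuditi (2012). The determinant and Woodbury identities give
$$\frac{\det(z(w)-M)}{\det(z(w)-M_0)}\to\prod_j(1-w\beta_j),\qquad\operatorname{tr}\{P_A(z(w)-M)^{-1}\}\to\sum_j\frac1{\zeta(w)(1-w\beta_j)},$$
the second for $w\ne1/\beta_j$. Hurwitz's theorem and the first limit locate the eigenvalues.

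The second limit identifies the weak limit of the measure $\sum_k\|P_Au_k\|^2\delta_{\lambda_k}$. For $\beta_j>1$, the $j$-th term has residue $\psi(\beta_j)$ at $z=z(1/\beta_j)$. The limit has no atom at $b+2$, because its transform multiplied by $z(w)-b-2=(1-w)^2/w$ tends to 0 as $w\uparrow1$. This proves both trace statements.

The noise in $C_S$ is invariant under separate left and right rotations, which gives the analogue of (6) directly. The rest of the argument is unchanged. ∎

**Proof of Proposition 4.4.** With probability tending to one, $P_{\rm out}\preceq\widehat P_{\rm all}\preceq P_{\rm out}+P_\epsilon$. Apply Lemma A.4 and let $\epsilon\to0$. The same argument applies to $F_S$. Finally, regularity gives $\operatorname{tr}(F_SP_A)=\frac12\operatorname{tr}(F_SP_{A_S})+o_p(1)$, and likewise for $S^c$. ∎

### A.3 Averaging the resolvent

Let $\mathcal C=\{w:|w|=1-1/K,\ |\operatorname{Im}w|\ge1/n\}$.

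**Lemma A.5.** *If $\beta_1<2$, there is an event $\mathcal E$ of probability tending to one such that, uniformly in $w\in\mathcal C$,*
$$\mathbb E\big[1_{\mathcal E}\,\|2\mathbb E_Sg_w(M_S)-g_{w/2}(M)\|\big]\le n^{-c}.$$
*For arbitrary $\beta_j$, the bound holds without the indicator for each fixed nonreal $w$ with $1/2\le|w|<1$.*

*Proof.* Put
$$\mathcal U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad\mathcal Z=\begin{pmatrix}\eta I&0\\0&\frac\zeta2I\end{pmatrix},\qquad\Gamma=\begin{pmatrix}I&0\\0&\frac1{2w}I\end{pmatrix}.$$
Site $i$ owns one index in the first block and $p^2$ indices in the second. Call the former *active* if $i\in S$, and the latter active otherwise. Let $R$ be the inverse of the active principal submatrix of $\mathcal Z-\mathcal U$, padded with zeros. It equals (5) for $C_S$, with the second block row and column multiplied by $\sqrt2$.

Define $R^{(i)}$ in the same way with site $i$ deleted. It depends neither on the coin of site $i$ nor on the $W_{il}$. Put $\Psi^{(i)}=I+\mathcal UR^{(i)}$, and let $\mathcal Q_i$ be the restriction of $\mathcal UR^{(i)}\mathcal U$ to the indices of site $i$.

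Write $e$ and $\bar e$ for the active and inactive indices of site $i$. Since $W_{ii}=0$, the Schur complement formulas give
$$(\mathcal Z-\mathcal Q_i)_{ee}R_{e\cdot}=\Psi^{(i)}_{e\cdot},\qquad(\mathcal UR)_{\bar e\cdot}=(\mathcal UR^{(i)})_{\bar e\cdot}+(\mathcal Q_i)_{\bar ee}R_{e\cdot}.$$
Also $\{(\mathcal Z-\mathcal U)R\}_{e\cdot}=I_{e\cdot}$ and $R_{\bar e\cdot}=0$. The rows $e$ and $\bar e$ of $(\mathcal Z+\Gamma-\mathcal U)R-I$ are therefore
$$\Psi^{(i)}_{e\cdot}+(\mathcal Q_i-\mathcal Z+\Gamma)_{ee}R_{e\cdot}\qquad\text{and}\qquad-\Psi^{(i)}_{\bar e\cdot}-(\mathcal Q_i)_{\bar ee}R_{e\cdot}.$$
Each index is active with probability $1/2$, so the terms $\pm\Psi^{(i)}$ cancel under $\mathbb E_S$. The remaining terms form a matrix that is block diagonal over sites, multiplied by $R$. Hence
$$\|(\mathcal Z+\Gamma-\mathcal U)\mathbb E_SR-I\|\le\mathbb E_S\Big[\|R\|\max_i\big\|\mathcal Q_i-\operatorname{diag}\big(pw,\tfrac1{2p}I_{p^2}\big)\big\|\Big]. \tag{7}$$

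In either case of the lemma, Lemma A.3 and (5) show that w.o.p. $\|R\|$ and all $\|R^{(i)}\|$ are at most $K^{c_1}$. They also show that the two diagonal blocks of $R^{(i)}$ have traces $n/2+O(n^{1-c})$ and $np^2w+O(n^{1-c})$.

The first index of site $i$ enters $\mathcal Q_i$ through the $W_{il}$ with $l\notin S$. Its other indices enter through the $W_{ki}$ with $k\in S$. These entries are mutually independent, are independent of $R^{(i)}$, and have variance $1/(np)$. Their vector of means has norm $O(n^{-1/2}\log n)$. By the Hanson–Wright inequality, the maximum in (7) is at most $n^{-c}$ w.o.p.

On the exceptional event, all resolvents still have norm at most $n^{c_1}$, because $|\operatorname{Im}z(w)|\ge1/(nK)$. Its contribution is negligible by Cauchy–Schwarz. Thus (7) has expectation at most $n^{-c}$.

Finally,
$$\mathcal Z+\Gamma=\operatorname{diag}\big(2\eta(w/2)I,\ \tfrac12\zeta(w/2)I\big).$$
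By (5), the first diagonal block of $(\mathcal Z+\Gamma-\mathcal U)^{-1}$ is $\frac12g_{w/2}(M)$. This inverse is bounded whenever $z(w/2)$ stays away from the spectrum of $M$, which is automatic for fixed nonreal $w$.

If $\beta_1<2$, let $\mathcal E$ be the event that the spectrum of $M$ lies in a suitable fixed compact subset of $(b-5/2,b+5/2)$. Its probability tends to one by Lemma A.4. As $|w|\to1$, the curve $z(w/2)$ approaches the ellipse with center $b$ and semi-axes $5/2$ and $3/2$. So the inverse is bounded on $\mathcal E$. Multiplying by it in (7) proves the lemma. ∎

### A.4 Averaging the remainder

For an $m\times N$ matrix $C$, let $F(C)$ project onto its $d$ leading left singular vectors. Let $H(C)$ be the orthogonal projection of $F(C)$, in the Frobenius inner product, onto
$$\operatorname{span}\{I,CC^\top,\dots,(CC^\top)^K\},$$
and put $D(C)=F(C)-H(C)$. Both $H$ and $D$ have Frobenius norm at most $\sqrt d$. For orthogonal $O,\tilde O$, we have $D(OC\tilde O^\top)=OD(C)O^\top$. Write $F_S=H_S+D_S$ accordingly, with $H_S=D_S=0$ when $F_S=0$.

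Fix $\delta\in(0,1/4)$. For subspaces $L\subset\mathbb R^m$ and $\tilde L\subset\mathbb R^N$ of dimensions $\lceil\delta m\rceil$ and $\lceil\delta N\rceil$, define a projection on $\mathbb R^{m\times N}$ by
$$\Pi C=C-P_LCP_{\tilde L}.$$

**Lemma A.6.** *If $m\asymp N\asymp n$ and $L,\tilde L$ are independent and uniformly distributed, then $\|\mathbb E\,\Pi^{\otimes K}\|\le e^{-cK}$ for large $n$.*

*Proof.* Draw Haar orthonormal bases $(o_i)$ and $(\tilde o_j)$. Let $L$ and $\tilde L$ be spanned by the basis vectors indexed by uniformly chosen sets $\mathcal A$ and $\mathcal B$ of the required sizes.

Given the bases, the mean of $\Pi^{\otimes K}$ is diagonal in the basis $\bigotimes_{t=1}^K(o_{i_t}\otimes\tilde o_{j_t})$. Each diagonal entry is the probability that none of the pairs $(i_t,j_t)$ lies in $\mathcal A\times\mathcal B$.

Put $s=K/8$. Suppose some $s$ of these pairs have distinct first indices and distinct second indices. Exposing their membership one pair at a time bounds the entry by $(1-\delta^2/4)^s$.

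Otherwise, take a maximal family of such pairs. It has fewer than $s$ members, and every pair shares an index with one of them. So at least $K/2$ of the $i_t$ lie in a set of size $s$, or the same holds for the $j_t$.

The projector onto the basis vectors of the first kind is dominated by a sum of at most $2^Km^s$ operators. Up to the order of the factors, each has the form $P^{\otimes K/2}\otimes I$, where $P$ is a uniform projector of rank $s$ in $\mathbb R^m$. With $\tilde P$ an independent copy of $P$,
$$\|\mathbb EP^{\otimes K/2}\|^2\le\|\mathbb EP^{\otimes K/2}\|_F^2=\mathbb E(\operatorname{tr}P\tilde P)^{K/2}\le(s^2K/m)^{K/2}.$$
The last step is Minkowski's inequality: $\operatorname{tr}P\tilde P$ is a sum of $s^2$ squared entries of a Haar matrix $O$, and $\mathbb EO_{11}^K\le(K/m)^{K/2}$.

These operators contribute at most
$$2^Km^{K/8}(K^3/m)^{K/4}=(2K^{3/4}m^{-1/8})^K\le e^{-K}.$$
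The second kind is treated in the same way. ∎

**Lemma A.7.** *Let $Z$ be $m\times N$ with independent $N(0,\sigma^2)$ entries, where $m\asymp N\asymp n$. For every choice of $L$ and $\tilde L$,*
$$\mathbb E\,\big\|\mathbb E[D(Z)\mid\Pi Z]\big\|_F^2\le d\,e^{-cK}.$$

*Proof.* Let $D_{\le K}$ be the $L^2$ projection of $D$ onto the matrix-valued polynomials in $Z$ of degree at most $K$. It inherits the equivariance of $D$. Invariance under right rotations makes it a polynomial map of the entries of $ZZ^\top$.

Evaluate this map at a diagonal matrix $\operatorname{diag}(x_1,\dots,x_m)$. By equivariance under sign changes, the value is diagonal. By equivariance under permutations, its $i$-th entry is symmetric in the $x_l$ with $l\ne i$. Their power sums are $\sum_lx_l^k-x_i^k$. The entry is therefore a polynomial in $x_i$ of degree at most $K$, whose coefficients are symmetric in all the variables and do not depend on $i$. Hence
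$$D_{\le K}(Z)=\sum_{j\le K}c_j(Z)(ZZ^\top)^j$$
with scalar $c_j$. By the definition of $D$, $\operatorname{tr}\{D(Z)D_{\le K}(Z)\}=0$ almost surely. Taking expectations gives $D_{\le K}=0$.

Let $\kappa_k\in(\mathbb R^{m\times N})^{\otimes k}\otimes\mathbb R^{m\times m}$ be the Wiener chaos kernels of $D$, normalized so that $\sum_k\|\kappa_k\|^2=\mathbb E\|D\|_F^2\le d$. Conditioning on $\Pi Z$ applies $\Pi^{\otimes k}$ to $\kappa_k$. The quantity to be bounded thus equals
$$\sum_{k>K}\langle\kappa_k,(\Pi^{\otimes k}\otimes I)\kappa_k\rangle.$$
By equivariance it is the same for all $(L,\tilde L)$, so we may average over uniform subspaces. Since $\Pi^{\otimes k}\preceq\Pi^{\otimes K}\otimes I$, Lemma A.6 finishes the proof. ∎

**Lemma A.8.** *If $\beta_1<2$, then $\mathbb E\|\mathbb E_SD_S\|_F^2$ is negligible.*

*Proof.* The quantity equals $\mathbb E\operatorname{tr}(D_SD_{S'})$ for independent partitions $S,S'$. With overwhelming probability, $S$ is regular and both $S\setminus S'$ and $(S\cup S')^c$ have at least $n/5$ sites. Fix such a pair, and choose $\delta$ so small that $\beta_1/2<1-\delta$.

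Choose $L$ supported on the rows owned by $S\setminus S'$ and orthogonal to the column space of $\mathbb EC_S$. Choose $\tilde L$ supported on the columns owned by $(S\cup S')^c$ and orthogonal to the row space of $\mathbb EC_S$.

The block $P_LC_SP_{\tilde L}$ has mean zero and involves only pairs of sites that are both outside $S'$. Such pairs do not enter $C_{S'}$. The block is therefore independent of $(\Pi C_S,C_{S'})$. With $Z$ as in Lemma A.7,
$$|\mathbb E\operatorname{tr}(D_SD_{S'})|\le\sqrt d\;\mathbb E\|\Phi(\Pi C_S)\|_F,\qquad\Phi(Y)=\mathbb ED(Y+P_LZP_{\tilde L}).$$

The function $\|\Phi\|_F$ is invariant under rotations of $L^\perp$ and of $\tilde L^\perp$. The blocks $L\times\tilde L^\perp$ and $L^\perp\times\tilde L$ of $C_S$ are pure noise. Integrating them out leaves a function $\phi$ of the singular values of the block $L^\perp\times\tilde L^\perp$.

That block carries the whole mean of $C_S$. Its dimensions satisfy $\sigma^2\sqrt{m'N'}\to1-\delta>\beta_1/2$. Lemma A.2, Jensen's inequality and Lemma A.7 now give
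$$\mathbb E\|\Phi(\Pi C_S)\|_F\le c_1\{\mathbb E\|\Phi(\Pi Z)\|_F^2\}^{1/2}\le c_1e^{-cK}.$$
This is negligible. ∎

### A.5 The aggregated estimator

**Proof of Theorem 4.5.** (i) Since $S^c$ has the law of $S$, we have $\bar P=2\mathbb E_SF_S$. Lemma A.8 gives $n\bar P=2n\mathbb E_SH_S+o_p(1)$ in norm.

By Lemma A.3 and (4), w.o.p. and for all $j,k\le K$,
$$m^{-1}\operatorname{tr}\{q_j(M_S)q_k(M_S)\}=\delta_{jk}+O(n^{-c}),\qquad\operatorname{tr}\{F_Sq_k(M_S)\}=d\,q_k(b+2)+O(n^{-c}).$$
Solving the normal equations that define $H_S$ yields
$$nH_S=2d\sum_{k\le K}q_k(b+2)q_k(M_S)+O(n^{-c}).$$

Put $\chi(w)=\sum_{k\le K}q_k(b+2)w^{-k-1}$, which is $O(K^2)$ on $|w|=1-1/K$. Apply Cauchy's formula on this circle. The two arcs omitted from $\mathcal C$ contribute $O(K^{c_1}/n)$. Thus w.o.p.
$$nH_S=\frac{2d}{2\pi\mathrm i}\int_{\mathcal C}\chi(w)g_w(M_S)\,dw+O(n^{-c}).$$
Both $nH_S$ and the integral always have norm at most $n^{c_1}$. The error therefore also has expected norm $O(n^{-c})$.

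Apply $2\mathbb E_S$, use Lemma A.5, and restore the two arcs. On the event $\mathcal E$, the map $w\mapsto g_{w/2}(M)$ is analytic and bounded on the unit disc. Hence
$$\frac n{2d}\bar P=\sum_{k\le K}2^{-k}q_k(b+2)q_k(M)+o_p(1).$$
The corresponding scalar series converges uniformly on compact subsets of $(b-5/2,b+5/2)$. Since $q_k(b+2)=1+(1+1/p)k$, its sum is
$$\big[g_w(x)+(1+1/p)\,w\,\partial_wg_w(x)\big]_{w=1/2}=f(x).$$

(ii) Fix $\varrho$ with $\max(1/2,2/\beta_d)<\varrho<1$, and put
$$\omega(w)=-\frac{z'(w)}{\zeta(w)}=\frac{1-w^2}{w(1+w/p)}.$$
By Lemma A.4, with probability tending to one the ellipse $\{z(w):|w|=\varrho\}$ encloses all but the $d$ largest eigenvalues of $M_S$, and stays a fixed distance from the spectrum. On that event, with $I_S$ the padded identity,
$$I_S-F_S=\frac1{2\pi\mathrm i}\oint_{|w|=\varrho}\omega(w)g_w(M_S)\,dw.$$

Approximate the integral to any fixed accuracy by a Riemann sum with nonreal nodes. This sum is bounded on every event. Apply Lemma A.5 at each node and note that $2\mathbb E_SI_S=I$. We obtain $I-\bar P=h(M)+o_p(1)$, where
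$$h(x)=\frac1{2\pi\mathrm i}\oint_{|w|=\varrho}\omega(w)g_{w/2}(x)\,dw.$$
For $x$ near $\mathcal I$, the only enclosed pole is $w=0$, and $h(x)=1$. For $x=z(1/\beta)$ with $\beta>2/\varrho$, there is a second pole at $w=2/\beta$. Since $\omega(1/\beta)=\beta\psi(\beta)$, its residue is
$$-\frac{2\omega(2/\beta)}{\omega(1/\beta)}=-\frac{\psi(\beta/2)}{\psi(\beta)}.$$
Lemma A.4 completes the proof. ∎

**Proof of Theorem 4.6.** (i) Given the data, the $P_{S_j}$ are independent projectors with mean $\bar P$.

Suppose first that $\beta_d>2$. The conditional mean of $\|\bar P_J-\bar P\|_F^2$ is at most $2d/J$. Theorem 4.5(ii) and the Davis–Kahan theorem give $\|\widehat P_J-\widehat P_{\rm all}\|\to0$, and Proposition 4.4 applies.

Now suppose that $\beta_1<2$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbb P\big(\|\bar P_J-\bar P\|\ge t\mid U\big)\le2n\exp\Big(-\frac{Jt^2/2}{\|\bar P\|+t/3}\Big).$$
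Take $t=\epsilon/n$ and use $\|\bar P\|=O_p(1/n)$. If $J/(n\log n)\to\infty$, it follows that $\|\frac n{2d}\bar P_J-f(M)\|\to0$.

Since $f$ is increasing, the $d$ largest eigenvalues of $\frac n{2d}\bar P_J$ are at least $f(b+2)-o_p(1)$. The others are at most $f(b+2)+o_p(1)$. For every small $\epsilon>0$, strict monotonicity and the Davis–Kahan theorem therefore give
$$\|(I-\widehat P_J)P_{\rm out}\|\to0,\qquad\|(I-P_{\rm out}-P_\epsilon)\widehat P_J\|\to0.$$
Thus $\widehat P_J=P_{\rm out}+P_\epsilon\widehat P_JP_\epsilon+o_p(1)$. Letting $\epsilon\to0$ in Lemma A.4 gives $\operatorname{tr}(\widehat P_JP_A)\to\sum_j\psi(\beta_j)$. If $\beta_d>1$, then $P_{\rm out}=\widehat P_{\rm all}$ has rank $d$, and the first limit gives $\|\widehat P_J-\widehat P_{\rm all}\|\to0$.

(ii) We have $\bar P_J\succeq J^{-1}P_{S_1}$, and $P_{S_1}$ has rank $2d$ w.o.p. The $d$-th eigenvalue of $\bar P_J$ is then at least $1/J$, so $\widehat P_J\preceq J\bar P_J$. Given the data, the mean of $\operatorname{tr}(\bar P_JP_A)$ is at most $d\|\bar P\|=O_p(1/n)$. Therefore $\operatorname{tr}(\widehat P_JP_A)=O_p(J/n)$, which tends to zero. ∎
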